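# Homotopy Classes of Maximal Monotone Operators and Families with Prescribed Zeros

Claude

*Autonomous unpublished manuscript*

Let $\Omega$ be a nonempty bounded open subset of a reflexive Banach space $X$. We determine the homotopy type, for graph convergence, of the space of maximal monotone operators without zeros on $\partial\Omega$. It is that of $X\setminus\partial\Omega$ in finite dimension, and that of a point in infinite dimension. For separable $X$ and separable metric parameter spaces, we characterize when a graph-continuous family extends with prescribed locally bounded zero sets (nonempty ones if $\dim X<\infty$). If moreover $\dim X=\infty$, the sets of parameters on which the topological degree equals one are exactly the closed sets when $\Omega$ is convex. For a suitable $\Omega$ they are exactly the sets which are both $F_\sigma$ and $G_\delta$.

*Keywords:* Maximal monotone operator, Topological degree, Graph-continuity, Hopf theorem, Absolute retract, Mosco convergence.

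## 1. Introduction

The continuation method solves an equation by deforming it into a simpler one, while keeping the solutions off the boundary of a domain. The topological degree is an obstruction to such deformations. By Hopf's theorem it is the only one for continuous maps on a Euclidean ball, and Skrypnik [16] obtained an analogue for maps of class $(S_+)$. Degree theory for maximal monotone operators and their perturbations is developed in [7], [4], [8], [11], [13]. Continuation under compactness assumptions is studied in [2], [3].

Riahi [14] defined the degree of any maximal monotone $A$ with $0\notin A(\partial\Omega)$. He proposed to admit as homotopies *all* graph-continuous families satisfying this condition at each parameter. This raises a question which we have not found in the literature: **what are the homotopy classes for this notion, and what can the zeros and the degree do along a homotopy?**

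An example shows that the answer differs from Hopf's. In $\ell_2$, let $e(t)$, $0<t\le1$, be a continuous curve of unit vectors tending weakly to $0$ as $t\to0$. Set
$$A_0=I,\qquad A_tx=x-(1-t)\langle x,e(t)\rangle e(t)-2t\,e(t).$$
This family is graph-continuous and each member is strongly monotone. The zero is $0$ for $t=0$ and $2e(t)$ for $t>0$, so the degree on the unit ball jumps from $1$ to $0$. Thus the invariance stated in [14, Theorem 4.2(iii)] needs a further hypothesis in infinite dimension.

In this paper we find the homotopy type of the space of admissible operators in every reflexive space (Theorem 4.1). In separable spaces we prove an extension theorem with prescribed locally bounded zero sets (Theorem 3.3). In the separable infinite-dimensional case, it shows that contractibility persists for coercive maps of class $(S_+)$ with an a priori bound on the solution (Theorem 4.3). It also gives the exact behaviour of the degree along homotopies (Theorem 4.4).

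The closest relatives of Theorem 3.3 known to us are the inverse maximum theorems of Komiya [12] and Yamauchi [19]. They represent upper semicontinuous maps with nonempty compact convex values as solution maps of quasiconcave problems. Here the problems are monotone or convex, the values may be empty in infinite dimension, and arbitrary operators are prescribed on a closed set of parameters. The gluing follows Dugundji [10]. The contraction is in the spirit of Dixmier and Douady's [9] for the unitary group with the strong topology. Generic properties of maximal monotone operators on Hilbert space, in a finer topology, are studied by Wang [18].

Section 2 fixes the notation and computes the degree. Section 3 contains the extension theorem, and Section 4 the results on homotopy and degree. Section 5 treats convex functions.

## 2. Notation and preliminaries

Throughout, $X\ne\{0\}$ is a real reflexive Banach space, normed so that $X$ and $X^*$ are locally uniformly convex, and $J$ is its duality mapping. The set $\Omega\subset X$ is nonempty, bounded and open, and $\overline\Omega\subset\{\|x\|<R\}$. The letter $T$ denotes a separable metric space, with metric bounded by $1$. In $T$, the distance to the empty set is $1$.

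Let $\mathcal M$ be the set of maximal monotone operators $A\subset X\times X^*$. We use the following classical facts (see [1], [6], [15]).

- A monotone $A$ is maximal if and only if $A+J$ is onto. The same holds for the duality mapping of any equivalent smooth, strictly convex norm.
- Continuous monotone maps $X\to X^*$ are maximal. We denote their set by $\mathcal C$.
- Every cyclically monotone set lies in the subdifferential of a proper lower semicontinuous (lsc) convex function, and such subdifferentials belong to $\mathcal M$.

**Definition 2.1.** a) We give $\mathcal M$ the topology generated by the sets $\{A: A\cap O\neq\emptyset\}$, with $O\subset X\times X^*$ norm open. Thus $A_i\to A$ means $A\subset\liminf A_i$, which is graph convergence. A *graph-continuous family* is a continuous map into $\mathcal M$. The *admissible* operators form the subspace
$$\mathcal M_\Omega=\{A\in\mathcal M:\ 0\notin A(\partial\Omega)\}.$$

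b) We call $A$ *regular* if $A=B+cJ(\cdot-z)$, where $c>0$, $B\in\mathcal C$ is bounded on bounded sets, and $Bz=0$.

A regular operator is of class $(S_+)$ and satisfies $\langle Ax,x-z\rangle\ge c\|x-z\|^2$. If it is admissible, then $\operatorname{dist}(0,A(\partial\Omega))>0$.

For $\lambda\ge0$ we write the Yosida approximation as
$$Y_\lambda A=\{(u+\lambda J^{-1}u^*,u^*):(u,u^*)\in A\}.$$
It has the same zeros as $A$, and it is cyclically monotone if $A$ is. For $\lambda>0$ it is single-valued and defined on $X$, and $\lambda\|Y_\lambda A(x)\|\le\|x-z\|$ for every zero $z$ of $A$. The unique zero of $A+\lambda J$ is
$$\zeta(A,\lambda)=-\lambda^{-1}J^{-1}\big(Y_{1/\lambda}A(0)\big).$$

The next two propositions are essentially standard (compare [1, §3.7]).

**Proposition 2.2.**

(a) *$Y_\lambda A(x)$ is jointly continuous in $A\in\mathcal M$, $\lambda>0$ and $x\in X$.*

(b) *The operators $Y_\lambda A$, $A+\lambda J$ and $C_s^zA=(1-s)Y_sA+sJ(\cdot-z)$ depend continuously on $A\in\mathcal M$, $\lambda\ge0$, $s\in[0,1]$ and $z\in X$.*

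(c) *If $X$ is separable, $\mathcal M$ is separable and completely metrizable.*

**Proof.** (a) Let $(A_i,\lambda_i,x_i)\to(A,\lambda,x)$, with values $y_i$ and $y$. Choose $(v_i,v_i^*)\in A_i$ tending to $(x-\lambda J^{-1}y,y)$. Monotonicity gives
$$\lambda_i\langle y_i-v_i^*,J^{-1}y_i-J^{-1}v_i^*\rangle\le\langle y_i-v_i^*,\,x_i-v_i-\lambda_iJ^{-1}v_i^*\rangle .$$
The last vector tends to $0$. So $(y_i)$ is eventually bounded and the left side tends to $0$. Local uniform convexity gives $y_i\to y$.

(b) Each graph is the image of $A$ under a map which is jointly continuous in the point and the parameters.

(c) Let $(x_k)$ be dense in $X$ and put $y_k=Y_1A(x_k)$. The points $(x_k-J^{-1}y_k,y_k)$ are dense in $A$. With (a), this shows that $A\mapsto(y_k)$ embeds $\mathcal M$ in $(X^*)^{\mathbb N}$. The image consists of the sequences for which these points form a monotone set, so it is closed. □

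For separable $X$ we fix such a sequence $(x_k)$ and give $\mathcal C$ the metric
$$\delta(B,B')=\max_k\,\min\{1/k,\ \|Bx_k-B'x_k\|\}.$$
Its balls are convex, and $\delta$-convergence implies graph convergence.

For $A\in\mathcal M_\Omega$, the degree of [14] is $\deg(A,\Omega,0)=\lim_{\lambda\searrow0}d(Y_\lambda A+\lambda J,\Omega,0)$, where $d$ is Browder's degree.

**Proposition 2.3.** *Let $A\in\mathcal M_\Omega$. If $A$ has a zero in $\Omega$, then all its zeros lie in $\Omega$ and its degree is $1$. Otherwise its degree is $0$.*

**Proof.** The convex set $A^{-1}(0)$ misses $\partial\Omega$, so it lies in $\Omega$ or in $X\setminus\overline\Omega$. Let $x_\lambda$ be the zero of $Y_\lambda A+\lambda J$. Browder's degree of this map is $0$ if $x_\lambda\notin\overline\Omega$. It is $1$ if $x_\lambda\in\Omega$, by the affine homotopy to $J-Jx_\lambda$.

We have $((1+\lambda^2)x_\lambda,-\lambda Jx_\lambda)\in A$. Hence every weak limit of a sequence $x_{\lambda_n}$, $\lambda_n\to0$, is a zero of $A$, and $\|x_\lambda\|\le\|z\|$ for every zero $z$. So $x_\lambda$ tends strongly to the zero of least norm if there is one, and $\|x_\lambda\|\to\infty$ otherwise. □

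The same alternative holds for $\zeta(A,\lambda)$ as $\lambda\to0$, by the same argument.

**Weakly null curves.** If $\dim X=\infty$, take a normalized basic sequence $(e_n)$, which is weakly null, with bounded biorthogonal functionals $e_n^*\in X^*$. Passing to a subsequence and subtracting its weak limit, we may assume $e_n^*\rightharpoonup0$. For an infinite set $I=\{n_0<n_1<\cdots\}$, integers $j\ge0$ and $0\le\theta\le1$, put
$$\gamma_I(j+\theta)=\cos\tfrac{\pi\theta}2\,e_{n_j}+\sin\tfrac{\pi\theta}2\,e_{n_{j+1}},\qquad p_I(x)=\sup_j\big(\langle e^*_{n_j},x\rangle^2+\langle e^*_{n_{j+1}},x\rangle^2\big)^{1/2}.$$
Define $\gamma_I^*$ in the same way from $(e_n^*)$. Both curves are continuous, bounded and weakly null at infinity. Moreover $\langle\gamma_I^*,\gamma_I\rangle=p_I(\gamma_I)=1$ and $\|\gamma_I\|\le2$. The seminorms $p_I$ are bounded by a fixed multiple of the norm, so $\inf\|\gamma_I\|>0$. We omit the index when $I=\mathbb N$.

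## 3. Extension with prescribed zeros

In this section $X$ is separable.

**Definition 3.1.** A sequence $(W_n)$ of convex, possibly empty, subsets of $X$ *approaches the zeros of* $A\in\mathcal M$ if, for each $(u,u^*)\in A$ and $\varepsilon>0$, we have for large $n$
$$\langle u^*,z-u\rangle\le\varepsilon(1+\|z\|)\qquad\text{for all }z\in W_n. \tag{1}$$

By maximality, (1) implies that every weak limit of points $z_k\in W_{n_k}$, $n_k\to\infty$, is a zero of $A$. For uniformly bounded sets the two conditions are equivalent. If $A_n\to A$, then $(A_n^{-1}(0))$ approaches the zeros of $A$: approximate $(u,u^*)$ by points of $A_n$ and use monotonicity.

**Lemma 3.2.** *Let $(W_n)$ approach the zeros of $A$, let $\lambda>0$, and let $E\subset X$ be finite. For large $n$ there is a Lipschitz map $B_n\in\mathcal C$ with finite-dimensional range, vanishing on a weakly open set containing $W_n$, such that $B_nx\to Y_\lambda A(x)$ for $x\in E$. If $A$ is cyclically monotone, $B_n$ can be chosen cyclically monotone.*

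**Proof.** Let $y_0=0,y_1,\dots,y_m$ be the distinct elements of $\{0\}\cup Y_\lambda A(E)$. If $m=0$, take $B_n=0$. Otherwise put $E_i=\{x\in E:Y_\lambda A(x)=y_i\}$. Let $S_0=A^{-1}(0)\supset E_0$, and $S_i=E_i$ for $i\ge1$. For $i\neq j$ set
$$w_{ij}=\sup\{\langle y_j-y_i,x\rangle:x\in S_i\}\in[-\infty,+\infty[ .$$
Here $w_{0j}<+\infty$ because $y_j$ is in the range of $A$.

By a *cycle* we mean a sequence $i_1,\dots,i_l,i_{l+1}=i_1$ with $i_1,\dots,i_l$ distinct. We allow only $l=2$ in the general case, and any $l\ge2$ in the cyclically monotone case. Since $(x-\lambda J^{-1}y_i,y_i)\in A$ for $x\in S_i$, every cycle satisfies
$$\sum_k w_{i_ki_{k+1}}\le\lambda\sum_k\langle y_{i_{k+1}}-y_{i_k},J^{-1}y_{i_k}\rangle<0 .$$
The last inequality comes from the strict convexity of $\frac12\|\cdot\|^2$ on $X^*$. There are finitely many cycles, so we can choose real numbers $c_{ij}>w_{ij}$ whose sum along every cycle is negative.

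Fix $j\geq1$ and $b_j$ with $w_{0j}<b_j<c_{0j}$. For each $\varepsilon>0$ we have, for large $n$,
$$\langle y_j,z\rangle\le b_j+\varepsilon\|z\|\qquad(z\in W_n).$$
Indeed, a sequence of counterexamples tending to infinity would contradict (1) with $u^*=y_j$. A bounded one would give a zero $z$ of $A$ with $\langle y_j,z\rangle\ge b_j>w_{0j}$.

By the Hahn–Banach sandwich theorem there is then $v\in X^*$, with $\|v\|\le\varepsilon$, such that $y_j-v\le b_j$ on $W_n$. Letting $\varepsilon$ decrease slowly, we obtain $y_j^n\to y_j$ with $y_j^n\le b_j$ on $W_n$ for large $n$. Put $y_0^n=0$.

Let $\eta_1,\dots,\eta_m$ be the canonical basis of $\mathbb R^m$, let $\eta_0=0$, and set
$$Q_i=\{\xi\in\mathbb R^m:(\eta_j-\eta_i)\cdot\xi<c_{ij}\ \text{for all }j\ne i\}.$$
The set $\bigcup_iQ_i\times\{\eta_i\}$ is monotone. In the cyclic case it is cyclically monotone, because every closed path of indices splits into cycles and constant steps. Extend it to a maximal monotone operator $G$ on $\mathbb R^m$, which we take to be a subdifferential in the cyclic case.

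Define $\pi_nx=(\langle y_j^n,x\rangle)_{j=1}^m$. For large $n$ we have $\pi_nE_i\subset Q_i$ for all $i$, and $\pi_nW_n\subset Q_0$. As the $Q_i$ are open, there is $\mu>0$ with $\pi_nE_i\subset Q_i+\mu\eta_i$ for all $i$. The map $(G^{-1}+\mu I)^{-1}$ is Lipschitz, is (cyclically) monotone, and equals $\eta_i$ on $Q_i+\mu\eta_i$. Therefore
$$B_n=\pi_n^*\,(G^{-1}+\mu I)^{-1}\,\pi_n$$
equals $y_i^n$ on $E_i$ and vanishes on the weakly open set $\pi_n^{-1}(Q_0)\supset W_n$. □

**Theorem 3.3.** *Let $X$ be separable, let $T_0\subset T$ be closed, and put $U=T\setminus T_0$. Let $(A_t)_{t\in T_0}$ be graph-continuous, and let $Z:U\to2^X$ be bounded on a neighbourhood of each point of $U$. Assume that $\dim X=\infty$, or that $Z$ has nonempty values.*

*The family has a graph-continuous extension to $T$ with $A_t^{-1}(0)=Z(t)$ on $U$ if and only if:*

(i) *the values of $Z$ are convex, and $z\in Z(t)$ whenever $t_n\to t$ in $U$, $z_n\in Z(t_n)$ and $z_n\rightharpoonup z$;*

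(ii) *$(Z(t_n))$ approaches the zeros of $A_a$ whenever $t_n\in U$ and $t_n\to a\in T_0$.*

*The new operators can be taken Lipschitz on $X$. If $Z(t)=\{z(t)\}$ with $z$ norm continuous on $U$, they can instead be taken regular. In both cases they can be taken cyclically monotone if the given operators are.*

**Proof.** Necessity follows from the observations after Definition 3.1. Assume (i) and (ii), and put $r(t)=\operatorname{dist}(t,T_0)$. By (i), local boundedness and reflexivity, each $Z(t)$ is weakly compact, and
$$\{t\in U:Z(t)\subset V\}\ \text{ is open for every weakly open }V\subset X. \tag{2}$$
If $T_0=\emptyset$, only Step 2 is needed, with $\Phi=0$. In the cyclic case, all monotone maps below are chosen cyclically monotone.

*Step 1. Extension of the Yosida approximations.* For $t\in U$, let $\mathcal N(t)$ be the set of Lipschitz maps in $\mathcal C$ with finite-dimensional range which vanish on a weakly open set containing $Z(t)$. It contains the zero map. Choose $a(t)\in T_0$ within distance $2r(t)$ of $t$. For $p=(t,\lambda)\in U\times]0,1]$ choose $B_p\in\mathcal N(t)$ with
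$$\delta(B_p,Y_\lambda A_{a(t)})\le\delta(\mathcal N(t),Y_\lambda A_{a(t)})+r(t).$$
By (ii) and Lemma 3.2, $\delta(\mathcal N(t),Y_\lambda A_a)\to0$ as $t\to a\in T_0$, for fixed $\lambda>0$. With Proposition 2.2(a) this gives
$$\delta(B_p,Y_\lambda A_a)\to0\qquad\text{as }p\to(a,\lambda)\in T_0\times]0,1]. \tag{3}$$

By (2), each $p=(t,\lambda)$ is the centre of an open ball $O_p$, of radius at most $r(t)/2$ in the maximum metric, such that $B_p$ vanishes on $Z(t')$ for all $(t',\lambda')\in O_p$. Take a countable locally finite partition of unity $(\alpha_j)$ on $U\times]0,1]$, subordinate to balls $O_{p_j}$. Put
$$\Phi=\sum_j\alpha_jB_{p_j}\ \text{ on }U\times]0,1],\qquad\Phi(a,\lambda)=Y_\lambda A_a\ \text{ on }T_0\times]0,1].$$
If $\alpha_j(t,\lambda)>0$, then $p_j$ is within distance $r(t)$ of $(t,\lambda)$. So (3) and the convexity of $\delta$-balls show that $\Phi$ is $\delta$-continuous. Also, $\Phi(t,\lambda)$ vanishes on $Z(t)$ for $t\in U$.

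*Step 2. Removal of the other zeros.* Let $(v_j,c_j)_{j\ge1}$ be dense in the product of the dual unit ball and $\mathbb R$, and put $\phi_j=\langle v_j,\cdot\rangle-c_j$. By (2), the sets
$$U_0=\{t\in U:Z(t)=\emptyset\},\qquad U_j=\{t\in U:\phi_j<0\text{ on }Z(t)\}$$
are open. Let $\beta_j(t)=\operatorname{dist}(t,T\setminus U_j)$ and
$$G_t(x)=\beta_0(t)\,y+\sum_{j\ge1}2^{-j}\beta_j(t)\min\{1,\phi_j(x)^+\}\,v_j ,$$
where $y\in X^*$ is chosen as follows. The series takes its values in one compact set. This set and the ranges of the $B_{p_j}$ span a $\sigma$-compact subspace $L$. If $\dim X=\infty$, Baire's theorem lets us take $y\notin L$. Otherwise $U_0=\emptyset$ and we take $y=0$.

The map $\Psi(t,\lambda)=\Phi(t,\lambda)+r(t)G_t$ is $\delta$-continuous and agrees with $\Phi$ over $T_0$. We claim that its zero set is $Z(t)$ for $t\in U$.

If $Z(t)=\emptyset$, all its values lie outside $L$, so it has no zero. If $z\in Z(t)$, both summands vanish at $z$. For $x\notin Z(t)$, separation gives $j$ with $t\in U_j$ and $\phi_j(x)>0$. Hence
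$$\langle\Psi(t,\lambda)x,x-z\rangle\ge r(t)\langle G_tx,x-z\rangle>0,$$
which proves the claim.

For the regular variant, use instead $G_t=J(\cdot-z(t))/(1+\|z(t)\|)$ on $U$. Then $\|G_tx\|\le1+\|x\|$, so $\Psi$ is again $\delta$-continuous.

*Step 3. Choice of $\lambda$.* Regard the metrizable space $\mathcal M$ as a subset of a normed space $N$. By Dugundji's theorem [10], the continuous map $(a,\lambda)\mapsto Y_\lambda A_a$ on $T_0\times[0,1]$ has a continuous extension $\Theta:T\times[0,1]\to N$. For $t\in U$ let
$$\mu(t)=\sup\big(\{0\}\cup\{\lambda\in]0,1]:\|\Psi(t,\lambda)-\Theta(t,\lambda)\|_N>\lambda\}\big).$$
The two maps agree on $T_0\times]0,1]$, and the intervals $[\varepsilon,1]$ are compact. So $\mu(t)\to0$ as $t\to a\in T_0$, and the closure $F_n$ of $\{\mu>2^{-n}\}$ misses $T_0$. The function
$$\lambda(t)=\sum_{n\ge1}2^{-n}\frac{r(t)}{r(t)+\operatorname{dist}(t,F_n)}$$
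is continuous on $T$, vanishes exactly on $T_0$, and satisfies $\mu\le\lambda\le1$ on $U$.

Put $A_t=\Psi(t,\lambda(t))$ for $t\in U$. This family is continuous on $U$ and has the required zeros. Whenever $0<\lambda(t)<1$ we have $\|A_t-\Theta(t,\lambda(t))\|_N\le\lambda(t)$. Hence $A_t\to A_a$ as $t\to a\in T_0$. □

**Corollary 3.4.** *Let $X$ be separable.*

(a) *If $\dim X=\infty$, a locally bounded $Z:T\to2^X$ is the zero map of a graph-continuous family if and only if it satisfies* (i) *on $T$.*

(b) *A locally bounded $z:T\to X$ is the zero map of a graph-continuous family of regular operators if and only if $z$ is weakly continuous and $T$ is a countable union of closed sets on each of which $z$ is norm continuous.*

*In both cases the operators can be taken cyclically monotone.*

**Proof.** Part (a) is the case $T_0=\emptyset$.

For (b), suppose first that the family exists. Then $z$ is weakly continuous by (i), and the sets
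$$T_k=\{t:\ k\langle A_tx,x-z(t)\rangle\ge\|x-z(t)\|^2\ \text{for all }x\}$$
cover $T$. Let $t_n\in T_k$ tend to $t$, and approximate $(x,A_tx)$ by points of $A_{t_n}$. Passing to the limit in the inequality gives $t\in T_k$. The choice $x=z(t)$ gives $z(t_n)\to z(t)$ in norm.

Conversely, let $T=\bigcup_{k\geq1} T_k$ be a closed cover as in the statement. Theorem 3.3 extends the family $J(\cdot-z(t))$, $t\in T_k$, to a cyclically monotone family $(A_t^k)_{t\in T}$ with unique zeros $z(t)$. Put
$$A_t=\sum_k2^{-k}\,Y_1A_t^k .$$
Since $\|Y_1A_t^k(x)\|\le\|x-z(t)\|$, the map $(t,x)\mapsto A_tx$ is continuous, and each $A_t$ is bounded on bounded sets. For $t\in T_k$ we have $Y_1A_t^k=\frac12J(\cdot-z(t))$. So every $A_t$ is regular. □

## 4. Homotopy classes and degree

The first theorem needs no separability.

**Theorem 4.1.**

(a) *If $\dim X<\infty$, the map $z\mapsto J(\cdot-z)$ is a homotopy equivalence from $X\setminus\partial\Omega$ to $\mathcal M_\Omega$. The degree is locally constant. It classifies admissible operators up to homotopy if and only if $\Omega$ and $X\setminus\overline\Omega$ are both connected.*

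(b) *If $\dim X=\infty$, then $\mathcal M_\Omega$ is contractible. In particular, every function on $\mathcal M_\Omega$ which is invariant under admissible graph-continuous homotopies is constant.*

**Proof.** (a) By compactness, $m(A)=\inf\{\|x^*\|:x^*\in A(\partial\Omega)\}$ is a lower semicontinuous function from $\mathcal M_\Omega$ to $]0,+\infty]$. A partition of unity gives a continuous function $\varepsilon>0$ with $R\,\varepsilon(A)<m(A)$. Then $A+s\varepsilon(A)J$ is admissible for $0\le s\le1$.

Put $h(A)=\zeta(A,\varepsilon(A))\in X\setminus\partial\Omega$. The operators $C_s^{h(A)}(A+\varepsilon(A)J)$ have the unique zero $h(A)$. These two homotopies join the identity of $\mathcal M_\Omega$ to $A\mapsto J(\cdot-h(A))$.

In the other direction, let $A=J(\cdot-z)$. The zeros $z/(1+s\varepsilon(A))$ of $A+s\varepsilon(A)J$ join $z$ to $h(A)$ in $X\setminus\partial\Omega$. So $h$ is a homotopy inverse.

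For any $A\in\mathcal M_\Omega$, the curve $\zeta(A,\lambda)$, $0<\lambda\le\varepsilon(A)$, misses $\partial\Omega$. By Proposition 2.3 and the sentence following it, $\deg(A,\Omega,0)=1$ exactly when $h(A)\in\Omega$. This gives the remaining assertions.

(b) For $0<s\le1$ write $e=\gamma(1/s)$, $e^*=\gamma^*(1/s)$ and $Px=x-\langle e^*,x\rangle e$. The norms defined by $\|x\|_s^2=\|Px\|^2+\langle e^*,x\rangle^2$ are smooth, strictly convex, and equivalent to $\|\cdot\|$ uniformly in $s$. Their duality mappings are $J_s=P^*JP+\langle e^*,\cdot\rangle e^*$.

Set $H_0A=A$. For $s>0$, let $H_sA$ consist of the points $(u+\rho e,\ P^*u^*+se^*)$, where $\rho\in\mathbb R$, $(u,u^*)\in A$ and
$$\langle e^*,u\rangle+\langle u^*,e\rangle=0. \tag{4}$$
Every value of $H_sA$ takes the value $s$ at $e$, so $H_sA$ has no zero.

*Maximal monotonicity.* For a difference $(u,u^*)$ of two points of $A$ satisfying (4), we have
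$$\langle P^*u^*,u+\rho e\rangle=\langle u^*,u\rangle+\langle e^*,u\rangle^2\ge0.$$
Thus $H_sA$ is monotone. Given $w\in X^*$, find $(u,u^*)\in A$ with $u^*+J_su=P^*w$. Pairing with $e$ gives (4). Applying $P^*$ gives $P^*u^*+P^*JPu=P^*w$, whence
$$P^*u^*+se^*+J_s(u+\rho e)=P^*w+(s+\langle e^*,u\rangle+\rho)\,e^* .$$
This equals $w$ for a suitable $\rho$. So $H_sA+J_s$ is onto and $H_sA\in\mathcal M$.

*Continuity.* Let $(A_i,s_i)\to(A,s)$, where we may assume $s_i>0$. Take $(u,u^*)\in A$, satisfying (4) if $s>0$, and points $(v_i,v_i^*)\in A_i$ tending to it. Their defects
$$d_i=\langle\gamma^*(1/s_i),v_i\rangle+\langle v_i^*,\gamma(1/s_i)\rangle$$
tend to $0$. When $s=0$, this is because both curves are bounded and weakly null. Choose $(u_i,u_i^*)\in A_i$ with
$$u_i^*-v_i^*+J_{s_i}(u_i-v_i)=-d_i\,\gamma^*(1/s_i).$$
These points satisfy (4) for $s_i$. Monotonicity gives $\|u_i-v_i\|_{s_i}\le|d_i|$, so they tend to $(u,u^*)$. The corresponding points of $H_{s_i}A_i$, with $\rho=0$ if $s=0$, tend to the corresponding point of $H_sA$. Thus $H$ is continuous.

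Finally, $(A,s)\mapsto H_s(C_s^0A)$ takes $\mathcal M_\Omega\times[0,1]$ into $\mathcal M_\Omega$ and joins the identity to the constant $H_1J$. □

**Remark 4.2.** a) In finite dimension, a locally bounded $Z:T\to2^X$ is a zero map if and only if it satisfies (i) and $\{t:Z(t)\ne\emptyset\}$ is open. Necessity follows from the local constancy of the degree on a large ball. For sufficiency, this set is also closed by (2); use Theorem 3.3 on it and a nonzero constant operator elsewhere. By Corollary 3.4(a), openness is exactly what is lost in separable infinite-dimensional spaces.

b) In any dimension, the last paragraph of the proof of (a) shows that the degree is locally constant along a graph-continuous family for which $m(A_t)$ is locally bounded away from zero. Uniform boundary conditions of this kind are customary (compare [8]).

**Note.** By Theorem 4.1(b), Theorems 4.2(iii) and 4.5 of [14], and the existence assertion of its Theorem 4.3, fail as stated in every infinite-dimensional reflexive space. The argument there treats a fixed parameter $t_0$ where a varying one is needed.

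We next show that coercivity and a priori bounds do not restore an invariant. A nonempty separable metrizable space is an *absolute retract* if every continuous map into it from a closed subset of any $T$ extends continuously to $T$. Such a space is contractible.

**Theorem 4.3.** *Let $X$ be separable and infinite-dimensional. The following are absolute retracts:*

(a) *$\mathcal M_\Omega$, and its subspace of regular operators;*

(b) *$\{A\in\mathcal M_\Omega:\emptyset\ne A^{-1}(0)\subset\{\|x\|\le R\}\}$, and its subspace of regular operators.*

*Moreover, $\mathcal M$ is homeomorphic to $\ell_2$.*

**Proof.** Let $(A_a)_{a\in T_0}$ be a continuous family in one of these spaces, with $T_0\neq\emptyset$ closed. Keep the notation $U$, $r(t)$, $a(t)$ of Section 3, and put $e(t)=\gamma(1/r(t))/\|\gamma(1/r(t))\|$. By the regular variant of Theorem 3.3, it suffices to find a norm continuous $z:U\to X$ satisfying (ii), with $\|z\|\ge R$ in case (a) and $\|z\|=R$ in case (b).

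In case (a), take $z(t)=(R+1/r(t))\,e(t)$. As $t\to a\in T_0$, its norm tends to infinity and its direction tends weakly to $0$. So (1) holds.

In case (b), choose $z_a\in A_a^{-1}(0)$ for each $a\in T_0$. Take a locally finite partition of unity $(\alpha_j)$ on $U$, subordinate to balls with centres $t_j$ and radii $r(t_j)/2$. Put
$$z(t)=(1-r(t))\sum_j\alpha_j(t)z_{a(t_j)}+\sigma(t)e(t),$$
where $\sigma(t)$ is the unique positive number giving $\|z(t)\|=R$. The function $\sigma$ is continuous and at most $2R$. For $(u,u^*)\in A_a$ we have $\limsup_{b\to a}\langle u^*,z_b-u\rangle\le0$. As $t\to a$, the points $a(t_j)$ with $\alpha_j(t)>0$ tend to $a$, and $\sigma(t)e(t)\rightharpoonup0$. Hence $\limsup_{t\to a}\langle u^*,z(t)-u\rangle\le0$, which is (ii).

The argument for (a) also shows that $\mathcal M$ is an absolute retract. Each $A$ contains exactly one point of the form $(u,-Ju)$, given by $u=\zeta(A,1)$. Translating this point to the origin gives a homeomorphism $\mathcal M\cong\mathcal M_0\times X$, where $\mathcal M_0=\{A:(0,0)\in A\}$. So $\mathcal M_0$ is a completely metrizable separable absolute retract. By Toruńczyk's theorem [17], the product of such a space with $\ell_2$ is homeomorphic to $\ell_2$. Finally, $X\cong\ell_2$ by Kadec's theorem [5]. □

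For a graph-continuous family $(A_t)_{t\in T}$ in $\mathcal M_\Omega$, we call $\{t:\deg(A_t,\Omega,0)=1\}$ its *degree set*.

**Theorem 4.4.** *Let $X$ be separable and infinite-dimensional.*

(a) *Every degree set is both $F_\sigma$ and $G_\delta$. It is closed if $\Omega$ is convex.*

(b) *For every $\Omega$, every closed subset of $T$ is a degree set.*

(c) *There is an $\Omega$, depending only on $X$, for which every subset of $T$ that is both $F_\sigma$ and $G_\delta$ is a degree set.*

*In* (b) *and* (c) *the operators can be taken regular and cyclically monotone, with uniformly bounded zeros.*

**Proof.** (a) For $S\subset X$ write $[S]=\{t:A_t^{-1}(0)\cap S\ne\emptyset\}$. This set is closed if $S$ is weakly compact. It is $F_\sigma$ if $S$ is open, since $S$ is then a countable union of closed balls.

The degree set is $[\Omega]=[\overline\Omega]$, so it is $F_\sigma$, and it is closed for convex $\Omega$. Its complement is the union of $[X\setminus\overline\Omega]$ and the open set $T\setminus[\{\|x\|\le R\}]$, so it is also $F_\sigma$.

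(b) For closed $F\subset T$ and infinite $I\subset\mathbb N$, define $w_{F,I}=0$ on $F$, and $w_{F,I}(t)=\gamma_I(1/\operatorname{dist}(t,F))$ off $F$. This map is weakly continuous. Its restrictions to $F$ and to the $F_\sigma$ set $T\setminus F$ are norm continuous.

Take $z_0\in\Omega$ and $z=z_0+Mw_{F,\mathbb N}$, with $M$ so large that $z(t)\notin\overline\Omega$ off $F$. Corollary 3.4(b) gives the family.

(c) Choose pairwise disjoint infinite sets $I_k,I_k'\subset\mathbb N$, $k\ge1$, and put
$$p=\sum_k2^{-k}p_{I_k},\qquad q=\sum_k2^{-k}p_{I_k'},\qquad\Omega=\{x:\|x\|<5,\ p(x)<q(x)\}.$$
Let $D=\bigcup_k D_k$ and $T\setminus D=\bigcup_k D_k'$ be increasing unions of closed sets, with $D_0=D_0'=\emptyset$. Define
$$z=\sum_{k\geq1}2^{-k}\big(w_{D_k,I_k}+w_{D_k',I_k'}\big).$$
Then $z$ is weakly continuous and $\|z\|\le4$. It is norm continuous on each of the $F_\sigma$ sets $D_k\setminus D_{k-1}$ and $D'_k\setminus D'_{k-1}$. By biorthogonality,
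$$p(z(t))=\sum_{k\ge1,\ t\notin D_k}4^{-k},\qquad q(z(t))=\sum_{k\ge1,\ t\notin D_k'}4^{-k}.$$
If $t\in D$, then $p(z(t))<\frac13=q(z(t))$, so $z(t)\in\Omega$. Otherwise $q(z(t))<\frac13=p(z(t))$, so $z(t)\notin\overline\Omega$. Corollary 3.4(b) again gives the family. □

When $T$ is complete, (a) and Baire's theorem show that the degree is still locally constant on a dense open set of parameters.

## 5. Application to convex minimization

Let $X$ be separable. Denote by $\Gamma$ the set of proper lsc convex functions on $X$, and by $\mathcal M^c$ the set of their subdifferentials. By Attouch's theorem [1, Theorem 3.66], the bijection
$$f\longmapsto\big(\partial f,\ f(\zeta(\partial f,1))\big)\in\mathcal M^c\times\mathbb R \tag{5}$$
identifies Mosco convergence of sequences with convergence in the product. We give $\Gamma$ the resulting metrizable topology.

**Proposition 5.1.** *Let $X$ be separable and infinite-dimensional.*

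a) *Let $T_0\subset T$ be closed, let $(f_t)_{t\in T_0}$ be Mosco-continuous, and let $Z:T\setminus T_0\to2^X$ be locally bounded. There is a Mosco-continuous extension with $\operatorname{argmin}f_t=Z(t)$ off $T_0$ if and only if conditions* (i) *and* (ii) *of Theorem 3.3 hold with $A_a=\partial f_a$. The new functions can be taken finite, with Lipschitz gradients.*

b) *The space $\Gamma_\Omega=\{f\in\Gamma:\operatorname{argmin}f\cap\partial\Omega=\emptyset\}$ is an absolute retract.*

c) *For Mosco-continuous families in $\Gamma_\Omega$, assertions* (a)–(c) *of Theorem 4.4 hold for the sets $\{t:\emptyset\ne\operatorname{argmin}f_t\subset\Omega\}$.*

**Proof.** We have $\operatorname{argmin}f=(\partial f)^{-1}(0)$. For a), apply the cyclically monotone case of Theorem 3.3 to the first coordinate in (5), and Tietze's theorem to the second. For b), apply a) with $Z\equiv\emptyset$. Part c) follows from Theorem 4.4, whose examples are subdifferentials. □

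Thus, in such a space, a Mosco-continuous family can lose its minimizers in $\Omega$ on any prescribed open set of parameters, although no minimizer ever lies on $\partial\Omega$.
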